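\documentclass{amsart}

\title[Diffusion Limit of Magnetization: A Short Proof]{A Short Proof of the Diffusion Limit of Magnetization in the Subcritical Curie-Weiss Model with Nonzero Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bS}{{\bf S}}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}


\begin{document}

\begin{abstract}
We give a short proof that, in the Curie-Weiss model with nonzero external field, the centered and scaled magnetization of the stationary Metropolis-Hastings chain converges to a stationary Ornstein-Uhlenbeck process. The proof applies at every fixed positive temperature, including the subcritical ones treated by Lu. It rests on a second moment bound, obtained from stationarity and spin reversal, and on the martingale central limit theorem.
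\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Curie-Weiss model describes $n$ spins in which every pair interacts with the same strength; see \cite[Chapter IV]{ellis}. A configuration $x\in\bS:=\{-1,1\}^n$ has \emph{magnetization} $m^n(x):=\frac1n\sum_{i=1}^n x_i$ and probability
\begin{align}
\label{eqn:model}
\pi^n(x)=\frac{e^{-\beta H^n(x)}}{Z_n},\qquad H^n(x)=-n\left[\frac12 m^n(x)^2+h\,m^n(x)\right].
\end{align}
Here $\beta>0$ is the inverse temperature, $h\in\Real$ is the external field, and $Z_n$ is the partition function.

Bierkens and Roberts \cite{br} found diffusion limits for the magnetization of the Metropolis-Hastings chain with target $\pi^n$, when $\beta<1$ and when $(\beta,h)=(1,0)$. Lu \cite[Theorem 2]{lu} extended their Ornstein-Uhlenbeck limit to the subcritical case $\beta>1$, $h\ne0$. Both arguments deduce tail bounds from Chatterjee's concentration inequality \cite{chatterjee}, use them to confine the whole path to a window, and compare generators on that window. One could instead start from the equilibrium central limit theorem of Ellis, Newman and Rosen \cite{enr}, which is proved by Laplace's method, and then apply a general diffusion approximation theorem such as \cite[Theorem 7.4.1]{ek}.

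This note proves Lu's theorem without tail bounds, localization or asymptotics of the Gibbs weights. The drift of the magnetization is restoring on the side of the origin favored by the field, and spin reversal shows that the other side contributes only $O(1/n)$. Stationarity turns these two facts into a second moment bound, which is enough to linearize the dynamics. The limit of the initial law need not be computed, because the linear equation forgets its initial value. The equilibrium central limit theorem is then a consequence of the proof.

The individual techniques are classical. Stationary laws of chains with small steps were studied through the conditional moments of their increments by Norman \cite{norman}, and our use of stationarity is akin to the exchangeable pair computation in \cite{chatterjee}. Combining a martingale limit with a continuous integral map is the method surveyed in \cite{ptw}. For the identification of limits of stationary laws through the limiting dynamics, see \cite[Section 4.9]{ek}. The order of the second moment is also known, see e.g.\ \cite[Section 2.5]{brr}. What is offered here is the short derivation.

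Sec.~\ref{sec:results} defines the process and states the theorem. Sec.~\ref{sec:concentration} contains two lemmas and the proof.

\section{Diffusion Limit of the Magnetization}
\label{sec:results}

\subsection{Equilibrium magnetization}
Let $h\neq0$, and let $m_0$ minimize
\begin{align*}
i(m):=-\frac12\beta m^2-\beta hm+\frac{1-m}{2}\log(1-m)+\frac{1+m}{2}\log(1+m)
\end{align*}
over $(-1,1)$. A minimizer exists because $i'(m)\to\pm\infty$ as $m\to\pm1$, and its uniqueness is recovered in the proof of Lemma~\ref{lem:drift}. The condition $i'(m_0)=0$ is the Curie-Weiss equation
\begin{align}
\label{eqn:cw}
m_0=\tanh(\beta(m_0+h)).
\end{align}
Since $i(-m)-i(m)=2\beta hm$ and $0$ is not a root of \eqref{eqn:cw}, $m_0$ has the sign of $h$. For $\beta>1$ and small $|h|$, the equation also has roots of the opposite sign. These roots are the difficulty of the subcritical case.

\subsection{The Metropolis-Hastings chain}
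One step of the algorithm proposes to flip a uniformly chosen spin, and accepts the resulting move $x\to y$ with probability $1\wedge(\pi^n(y)/\pi^n(x))$. This chain is reversible for $\pi^n$. By \eqref{eqn:model}, its magnetization is a Markov chain on $\{-1,-1+\frac2n,\dots,1\}$, which moves from $m$ to $m\pm\frac2n$ with probability
\begin{align}
\label{eqn:rates}
p^n_\pm(m):=\frac{1\mp m}{2}\left(1\wedge e^{\pm2\beta(m+h)+2\beta/n}\right)
\end{align}
and otherwise stays at $m$. Its unique stationary law $\mu^n$ is the law of $m^n$ under $\pi^n$.

\subsection{Centering and scaling}
Let $M^n(t)$, $t\ge0$, be the stationary continuous time chain that takes these steps at rate $n$. Its generator is
\begin{align*}
G^nf(m)=n\sum_{\pm}p^n_\pm(m)\left[f\left(m\pm\tfrac2n\right)-f(m)\right].
\end{align*}
The process studied in \cite{br,lu} is
\begin{align*}
Y^n(t):=\sqrt n\,\bigl(M^n(t)-m_0\bigr).
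\end{align*}

\subsection{The limit theorem}
Write $\Rightarrow$ for weak convergence, and give $D:=D([0,\infty),\Real)$ the Skorokhod topology.

\begin{thm}
\label{thm:main}
Fix $\beta>0$ and $h\ne0$, and set
\begin{align*}
\sigma:=2\sqrt{1-|m_0|},\qquad \ell:=\frac1{1+|m_0|}-\beta(1-|m_0|).
\end{align*}
Then $\ell>0$, and $Y^n\Rightarrow Y$ in $D$, where $Y$ is the stationary Ornstein-Uhlenbeck process
\begin{align}
\label{eqn:ou}
dY(t)=-2\ell\,Y(t)\,dt+\sigma\,dB(t).
\end{align}
Here $B$ is a standard Brownian motion, and $Y(0)\sim N(0,\sigma^2/(4\ell))$ is independent of $B$.
\end{thm}

\begin{rem}
The case $\beta>1$ is \cite[Theorem 2]{lu}. The drift is printed there without its minus sign, but the generator in that proof agrees with \eqref{eqn:ou}. We normalize $m^n$ and $H^n$ as in \cite{br}.
\end{rem}

\section{Second Moment Bound and Proof of the Theorem}
\label{sec:concentration}

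Reversing all spins changes the signs of $h$, $m_0$ and $Y^n$, and preserves $\ell$, $\sigma$ and the law of $Y$. We therefore assume $h>0$, so that $0<m_0<1$. Positive constants $c$ and $C$ depend only on $\beta$ and $h$, and $C$ may change from line to line. We write $m^-:=\max(-m,0)$.

The drift and variance coefficients of the chain are
\begin{align*}
b^n:=2(p^n_+-p^n_-),\qquad a^n:=4(p^n_++p^n_-)\le4.
\end{align*}
Define $p_\pm$, $b$ and $a$ on $[-1,1]$ in the same way, with the term $2\beta/n$ deleted from \eqref{eqn:rates}. Since $u\mapsto1\wedge e^u$ is Lipschitz, $a$ and $b$ are Lipschitz, and
\begin{align}
\label{eqn:close}
|b^n-b|+|a^n-a|\le C/n.
\end{align}

\begin{lem}
\label{lem:drift}
We have $\ell>0$ and, for all $m\in[-1,1]$,
\begin{gather}
\label{eqn:restoring}
(m-m_0)\,b(m)\le-c\,(m-m_0)^2+Cm^-,\\
\label{eqn:linear}
|b(m)+2\ell(m-m_0)|\le C(m-m_0)^2,\qquad |a(m)-\sigma^2|\le C|m-m_0|.
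\end{gather}
\end{lem}

\begin{proof}
Let $g(m):=\tanh(\beta(m+h))-m$. For $m\in[0,1]$,
\begin{align*}
b(m)=(1-m)-(1+m)e^{-2\beta(m+h)}=\left(1+e^{-2\beta(m+h)}\right)g(m).
\end{align*}
The function $g$ is concave on $[0,1]$ and vanishes at $m_0$. Hence the slope $g(m)/(m-m_0)$ is at most its value at $m=0$, which is $-c:=-\tanh(\beta h)/m_0<0$. In particular $m_0$ is the only zero of $g$ in $[0,1]$, and $b'(m_0)\le-c$. It also follows that the Lipschitz function $(m-m_0)b(m)+c(m-m_0)^2$ is nonpositive on $[0,1]$. It is therefore at most $Cm^-$ on $[-1,1]$, which is \eqref{eqn:restoring}.

By \eqref{eqn:cw}, $e^{-2\beta(m_0+h)}=\frac{1-m_0}{1+m_0}$. Thus $p_\pm(m_0)=\frac{1-m_0}2$, and
\begin{align*}
a(m_0)=\sigma^2,\qquad b(m_0)=0,\qquad b'(m_0)=\frac{2}{1+m_0}\left(\beta(1-m_0^2)-1\right)=-2\ell.
\end{align*}
So $\ell>0$. The bounds \eqref{eqn:linear} hold because $b$ is bounded and is smooth near $m_0$, and $a$ is Lipschitz.
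\end{proof}

The next lemma is the only concentration estimate we need.

\begin{lem}
\label{lem:moment}
If $M$ has law $\mu^n$, then $\E(M-m_0)^2\le C/n$.
\end{lem}

\begin{proof}
Reversing all spins in \eqref{eqn:model} gives $\mu^n(-m)=e^{-2\beta hnm}\mu^n(m)$. Since $ue^{-u}\le1$,
\begin{align}
\label{eqn:reversal}
\E M^-=\sum_{m>0}m\,e^{-2\beta hnm}\mu^n(m)\le\frac1{2\beta hn}.
\end{align}
For $f(m)=(m-m_0)^2$, stationarity gives
\begin{align*}
0=\E\,G^nf(M)=2\,\E[(M-m_0)\,b^n(M)]+\frac1n\,\E\,a^n(M).
\end{align*}
By \eqref{eqn:close}, it follows that $-\E[(M-m_0)\,b(M)]\le C/n$. Now \eqref{eqn:restoring} and \eqref{eqn:reversal} yield
\begin{equation*}
c\,\E(M-m_0)^2\le-\E[(M-m_0)\,b(M)]+C\,\E M^-\le C/n.\qedhere
\end{equation*}
\end{proof}

\begin{rem}
Inequality \eqref{eqn:reversal} is what disposes of the negative roots of \eqref{eqn:cw}. The proof of \cite[Lemma 5]{lu} does not address them. It applies a bound $|g(m)|\ge\iota_0|m-m_0|$, with $\iota_0>0$, to all values of $m$, although that bound is established only near $m_0$ and fails at any other root. We do not use that lemma.
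\end{rem}

We quote the martingale central limit theorem in the following form.

\begin{pro}[{\cite[Theorem 7.1.4]{ek}, \cite[Theorem 2.1(ii)]{whitt}}]
\label{pro:fclt}
Let $W^n$ be square integrable martingales with paths in $D$ and $W^n(0)=0$, whose jumps are bounded by constants tending to $0$. Suppose that their predictable quadratic variations $\langle W^n\rangle$ are continuous, and that $\langle W^n\rangle(t)\to\sigma^2t$ in probability for each $t$. Then $W^n\Rightarrow\sigma B$ in $D$.
\end{pro}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Linearization.} By Dynkin's formula,
\begin{align}
\label{eqn:dynkin}
Y^n(t)=Y^n(0)+W^n(t)+R^n(t)-2\ell\int_0^tY^n(s)\,ds,
\end{align}
where $W^n$ is a square integrable martingale with jumps $\pm2/\sqrt n$, and
\begin{align*}
\langle W^n\rangle(t)&=\int_0^ta^n(M^n(s))\,ds,\\
R^n(t)&=\sqrt n\int_0^t\left[b^n(M^n(s))+2\ell\,(M^n(s)-m_0)\right]ds.
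\end{align*}
Each $M^n(s)$ has law $\mu^n$. So \eqref{eqn:close}, \eqref{eqn:linear} and Lemma~\ref{lem:moment} give, for every $T$,
\begin{align*}
\E\sup_{t\le T}|R^n(t)|\le\frac{CT}{\sqrt n},\qquad \E\left|\langle W^n\rangle(T)-\sigma^2T\right|\le\frac{CT}{\sqrt n}.
\end{align*}
Hence $R^n\Rightarrow0$, and $W^n\Rightarrow\sigma B$ by Proposition~\ref{pro:fclt}.

\emph{Passage to the limit.} For $v\in D$, the equation $y(t)=v(t)-2\ell\int_0^ty(s)\,ds$ has the unique solution
\begin{align*}
y(t)=\Lambda v(t):=v(t)-2\ell\int_0^te^{-2\ell(t-s)}v(s)\,ds.
\end{align*}
Thus \eqref{eqn:dynkin} says that $Y^n=\Lambda(Y^n(0)+W^n+R^n)$. The map $\Lambda$ is continuous for locally uniform convergence, and hence is continuous in $D$ at every continuous path.

By Lemma~\ref{lem:moment}, the variables $Y^n(0)$ are tight. So every subsequence has a further subsequence along which $(Y^n(0),W^n)\Rightarrow(\xi,\sigma B)$ for some real random variable $\xi$. Along it, the continuous mapping theorem gives
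\begin{align*}
Y^n\Rightarrow Z:=\Lambda(\xi+\sigma B).
\end{align*}
Since $Z$ is continuous, all finite dimensional distributions converge, and $Z$ inherits stationarity from $Y^n$.

\emph{Identification.} Take $\zeta\sim N(0,\sigma^2/(4\ell))$ independent of $(\xi,B)$. Then $Y:=\Lambda(\zeta+\sigma B)$ is the stationary process \eqref{eqn:ou}, and linearity of $\Lambda$ gives
\begin{align*}
Z(t)-Y(t)=e^{-2\ell t}(\xi-\zeta).
\end{align*}
Fix $t_1,\dots,t_k\ge0$. The laws of the vectors $(Z(s+t_j))_{j\le k}$ and $(Y(s+t_j))_{j\le k}$ do not depend on $s\ge0$, while the difference of the vectors tends to $0$ almost surely as $s\to\infty$. The two laws are therefore equal. So $Z$ has the law of $Y$ whichever subsequence was chosen, and $Y^n\Rightarrow Y$.
\end{proof}

\end{document}
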